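\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\spn}{sp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Threshold for Least-Squares Value Iteration\\ with Weights Chosen in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Absolute probability sequences supply weighted $L^2$ norms in which the error of Value Iteration contracts, but these weights depend on the run. We ask whether suitable weights can be chosen before the run and used for least-squares fitting. With $m$ actions and linear features that represent the optimal values exactly, this is always possible if and only if the discount factor satisfies $\gamma\le 1/\sqrt m$. Above this threshold, we construct a single ergodic Markov Decision Process on which every fixed weighting allows divergence at every learning rate and produces a spurious fixed point. With full steps, every time-varying schedule of weights allows divergence as well. The growth rates in our construction are optimal.
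\end{abstract}

\section{Introduction} \label{sec:intro}

Value Iteration \citep{bellman} solves a Markov Decision Process (MDP) by iterating a contraction in the infinity norm. On large problems each step is followed by a least-squares fit, which is a projection in a weighted $L^2$ norm, and the combination can diverge \citep{tvr96}. For the evaluation of one policy there is a classical remedy: weight the states by the stationary distribution of that policy \citep{tvr97}. \citet{source} found a counterpart of these weights for control. Using a tool from consensus theory \citep{nedic}, they showed that exact Value Iteration contracts in the norms given by an absolute probability sequence. This sequence is determined by the run that it describes.

In this work, we ask whether the weights can be chosen before the run. Whoever chooses them may know the MDP, the features and the optimal values, and may change the weights at every step. Only the initial vector is withheld. We show that the answer is governed by $\gamma\sqrt m$, where $\gamma$ is the discount factor and $m$ is the number of actions. If $\gamma\sqrt m\le1$, one fixed weighting always works. If $\gamma\sqrt m>1$, it can happen that no weighting and no schedule works.

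The second statement is our contribution. The first is elementary and is close to the stability conditions for linear Q-learning of \citet{melo} and \citet{chen}. The latter observe that their sufficient condition can be infeasible when $\gamma^2\ge 1/m$, but this happens for tabular features, where the algorithm converges anyway. The examples that we know of divergence \citep{baird,tvr96,leelim}, and of missing or multiple fixed points \citep{defarias,mehta}, each concern particular weights or a particular weighting rule. The information-theoretic lower bounds of \citet{zanette} allow any data distribution, but it is chosen without knowing the MDP. \citet{olshevsky} rule out quadratic Lyapunov functions for consensus iterations, which nevertheless converge. On the positive side, \citet{vdl} obtain global convergence of fitted Q-iteration by annealing a soft Bellman operator and recomputing the weights from the iterates. For the unregularized iteration, our result shows that such dependence on the run cannot be avoided.

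\section{Mathematical setting} \label{sec:setting}

An MDP has a set $\mathcal S$ of $n$ states, actions $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, rewards $r(s,a)$, transition probabilities $P(\cdot|s,a)$ and a discount factor $\gamma\in(0,1)$. The optimal value vector $V^*$ is the fixed point of the Bellman operator
\[
(TV)(s)=\max_{a\in\mathcal A}\Big(r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')\Big).
\]
A policy that attains all these maxima is \emph{greedy} for $V$. For a learning rate $\alpha\in(0,1]$, put $T_\alpha=(1-\alpha)I+\alpha T$ and $\gamma_\alpha=1-\alpha+\alpha\gamma$. We write $\delta_s$ for the indicator of $s$ and $\spn(x)=\max_s x(s)-\min_s x(s)$.

The features span a subspace $F\subseteq\R^n$. A \emph{weighting} is a vector $w\ge0$ such that $\|x\|_w=(\sum_s w(s)x(s)^2)^{1/2}$ is a norm on $F$. The least-squares fit $\Pi_wx$ is the unique minimizer of $\|x-f\|_w$ over $f\in F$. A \emph{schedule} is any sequence $\{w_t\}$ of weightings. We study the update
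\begin{equation}\label{eq:update}
V_{t+1}=(1-\alpha)V_t+\alpha\,\Pi_{w_t}TV_t=\Pi_{w_t}T_\alpha V_t,\qquad V_0\in F,
\end{equation}
and its error $e_t=V_t-V^*$. For $F=\R^n$ this is the update of \citet{source}, and for $\alpha=1$ it is standard fitted Value Iteration. We keep their ergodicity assumption and add exact representability.

\begin{assumption}\label{as:main}
The optimal policy is unique, its transition matrix $P^*$ is irreducible and aperiodic, and $V^*\in F$.
\end{assumption}

\section{Our Approach} \label{sec:approach}

When $F=\R^n$, \citet{source} write $e_{t+1}=\gamma_\alpha M_te_t$ with stochastic matrices $M_t$ and take probability vectors with $p_{t+1}^TM_t=p_t^T$. Jensen's inequality then gives
\begin{equation}\label{eq:aps}
\|e_{t+1}\|_{p_{t+1}}\le\gamma_\alpha\|e_t\|_{p_t}.
\end{equation}
Projection does not increase a weighted norm, so an inequality of this kind that held for all runs at once would stabilize \eqref{eq:update}. Weights chosen in advance, however, must allow for all $m$ actions, and a direct estimate loses a factor $\sqrt m$.

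To show that the loss is real, we use features on $N$ states with the following property. For every weighting there is a lightly weighted state $j$, and a target bounded by $1$, whose fit has a peak of height roughly $\sqrt N$ at $j$. The maximization in $T$ locates this peak and reproduces the target at the larger scale. Selecting among $N$ possibilities with $m$ actions takes $L\approx\log_mN$ steps, so each round multiplies the error by about $\gamma^L\sqrt N=(\gamma\sqrt m)^L$. The next definition describes the selection.

\begin{definition}[Tree MDP]\label{def:tree}
Take a finite set $R$ of \emph{roots}, a subspace $G\subseteq\R^R$ containing $\one$, a discount factor $\beta\in(0,1)$, and a finite family of substochastic $R\times R$ matrices, called \emph{moves}. Let $L$ be the least integer for which $m^L$ is at least twice the number of moves. Give each move its own word $u\in\mathcal A^L$ with $u_1\ne1$, and denote the move by $P_u$. Put $P_u=0$ for all other words of length $L$.

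The states are an absorbing state $z$ and the pairs $(s,u)$, where $s\in R$ and $u$ is a word with $0\le|u|<L$. We identify $(s,\emptyset)$ with $s$. If $|u|<L-1$, action $a$ leads from $(s,u)$ to $(s,ua)$. If $|u|=L-1$, it leads to the root $s'$ with probability $P_{ua}[s,s']$, and to $z$ otherwise. Action $1$ always pays $0$. Every other action pays $-1$ at a root and $-1/L$ elsewhere. The feature space is $F=\{V:V|_R\in G\}$.
\end{definition}

In a tree MDP, $V^*=0$, and the unique optimal policy always takes action $1$. The fit $\Pi_w$ projects the root values onto $G$ and leaves the other values unchanged. Since $\one\in F$, adding a constant to $V_0$ changes each iterate only by a constant. If $V_0(z)=0$, then $V_t(z)=0$ for all $t$.

Suppose that $V(z)=0$, and for $|u|=L$ write $V(s,u)=(P_uV|_R)(s)$. Then
\begin{equation}\label{eq:tree}
(TV)(s,u)=\max_a\big(r((s,u),a)+\beta V(s,ua)\big),\qquad 0\le|u|<L.
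\end{equation}
Let $r_u\in[-2,0]$ be the discounted reward collected along a word $u\in\mathcal A^L$. It is the same for every root, and $r_u\le-1$ if $u$ is the word of a move. Define the coordinatewise maximum
\[
\mathcal BV=\max_{u\in\mathcal A^L}\big(r_u\one+\beta^LP_uV|_R\big)\in\R^R .
\]
For $\alpha=1$ and $V_0(z)=0$, applying \eqref{eq:tree} $L$ times gives
\begin{equation}\label{eq:round}
V_{t+L}|_R=\Pi_{w_{t+L-1}}\mathcal BV_t .
\end{equation}

\section{Main result} \label{sec:main}

\begin{theorem}\label{thm:main}
Let $m\ge2$, $\gamma\in(0,1)$ and $1<\lambda<\gamma\sqrt m$. There are an MDP with $m$ actions, discount factor $\gamma$ and strictly positive transition probabilities, and a feature space $F\ni\one$, that satisfy Assumption~\ref{as:main} and have the following properties.
\begin{enumerate}
\item[(a)] For every constant weighting $w$ and every $\alpha\in(0,1]$, all $V_0$ in a nonempty open subset of $F$ give
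\[
\spn(e_t)\ge(1-\alpha+\alpha\lambda)^t\qquad\text{for all }t\ge0 .
\]
\item[(b)] For every weighting $w$, the equation $V=\Pi_wTV$ has a solution for which the optimal policy is not greedy.
\item[(c)] For $\alpha=1$ and every schedule $\{w_t\}$, some $V_0\in F$ gives $\spn(e_t)\ge\lambda^t$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

Part (b) applies to every method whose stationary points include the solutions of the projected equation, whatever its step sizes. The next theorem shows that both the threshold and the growth rates are optimal.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:main}, let $\bar w$ be the stationary distribution of the policy that picks actions uniformly at random. With $w_t\equiv\bar w$, every run of \eqref{eq:update} satisfies
\[
\|e_t\|_{\bar w}\le(1-\alpha+\alpha\gamma\sqrt m)^t\,\|e_0\|_{\bar w}.
\]
Moreover, $e_t\to0$ whenever $\gamma\sqrt m\le1$.
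\end{theorem}

Together, the two theorems answer our question.

\begin{corollary}\label{cor:main}
Fix $m\ge2$, $\gamma\in(0,1)$ and $\alpha\in(0,1]$. Each of the following holds for all MDPs and feature spaces satisfying Assumption~\ref{as:main} if and only if $\gamma\le1/\sqrt m$.
\begin{enumerate}
\item[(i)] Some constant weighting makes \eqref{eq:update} converge to $V^*$ from every $V_0\in F$.
\item[(ii)] For some weighting $w$, the only solution of $V=\Pi_wTV$ is $V^*$.
\item[(iii)] Some schedule makes \eqref{eq:update}, with learning rate $1$, converge to $V^*$ from every $V_0\in F$.
\end{enumerate}
\end{corollary}

\section{Proofs} \label{sec:proofs}

We build one tree MDP for parts (a) and (b) and another for part (c), and then combine them. The first uses lines in a finite plane.

\begin{lemma}\label{lem:plane}
Let $K\ge40$ be an integer, let $q\in[40K,80K]$ be a prime, and let $X=\mathbb Z_q^2$. There are a subspace $G\subseteq\R^X$ with $\one\in G$ and $\dim G\le Kq$, and vectors $g_j\in\{0,1\}^X$ for $j\in X$, such that the following holds. If $w$ is a weighting for $G$ and $j$ minimizes $w$, then
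\[
\|\Pi_wg_j-K\delta_j\|_\infty\le K/20 .
\]
\end{lemma}

\begin{proof}
Let $G$ be spanned by the indicators of the $Kq$ lines with slopes $0,\dots,K-1$. The lines of one slope partition $X$, so $\one\in G$. Let $g_j$ be the indicator of the points other than $j$ on the $K$ lines through $j$. These lines meet only at $j$, so $g_j+K\delta_j\in G$.

The space $G$ is invariant under translations. Hence the Euclidean projector onto $G$ has constant diagonal $\dim G/q^2\le1/40$, and
\[
\|f\|_\infty^2\le\tfrac1{40}\sum_sf(s)^2\qquad\text{for all }f\in G .
\]
Take $f=\Pi_w\delta_j$. If $w(j)=0$, then $f=0$. Otherwise, orthogonality gives $\sum_sw(s)f(s)^2=w(j)f(j)$, and the minimality of $w(j)$ gives $\sum_sf(s)^2\le f(j)$. In both cases $\|f\|_\infty\le1/40$. Finally, $\Pi_wg_j-K\delta_j=g_j-Kf$, which has norm at most $1+K/40\le K/20$.
\end{proof}

\begin{lemma}\label{lem:fixed}
In the setting of Lemma~\ref{lem:plane}, put $c_j=(\one+g_j)/2$. Consider the tree MDP with roots $X$, subspace $G$, and one move $V\mapsto V(j)c_j$ for each $j\in X$. If $\lambda>1$ and $\beta^LK\ge3\lambda^L$, this MDP has properties (a) and (b) of Theorem~\ref{thm:main}.
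\end{lemma}

\begin{proof}
Fix $w$. Let $j$ be a root of least weight and let $u^\circ$ be the word of its move. By Lemma~\ref{lem:plane}, the vector $h=\Pi_wc_j$ satisfies
\[
h(j)\ge K/3,\qquad |h(s)|\le h(j)/8\quad(s\ne j).
\]
Put $\mu=\beta h(j)^{1/L}\ge\lambda$ and $\rho=1-\alpha+\alpha\mu>1$.

\textbf{Property (a).} Call $(s,u)$ \emph{main} if $u$ is a prefix of $u^\circ$. We first study the update on the main states when each of them takes the next letter of $u^\circ$, and then show that this choice is greedy.

For a vector $y$ on the main states, let $y^\ell\in\R^X$ be its part at depth $\ell<L$, and set $y^L=y^0(j)c_j$. The update with these fixed actions is
\[
y_{t+1}=Ay_t+\alpha\hat r,\qquad A=(1-\alpha)I+\alpha J,
\]
where $\hat r$ is a fixed reward vector, $(Jy)^0=\beta\Pi_wy^1$, and $(Jy)^\ell=\beta y^{\ell+1}$ for $1\le\ell<L$.

The matrix $J^L$ acts on each depth separately. It is $x\mapsto\beta^Lx(j)h$ at depth $0$ and $x\mapsto\beta^L(\Pi_wx)(j)c_j$ at the other depths. Each of these maps has rank one and trace $\mu^L$, so $J^{2L}=\mu^LJ^L$. The nonzero eigenvalues of $J$ are therefore semisimple and of modulus $\mu$, and $\|A^t\|=O(\rho^t)$.

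Put $\theta_\ell=(\beta/\mu)^{L-\ell}\in[1/h(j),1]$. The vector with $v^0=h/h(j)$ and $v^\ell=\theta_\ell c_j$ for $\ell\ge1$ satisfies $Jv=\mu v$. Since $\rho>1$, there is a constant $C>0$, independent of $\tau$ and $y_0$, such that
\begin{equation}\label{eq:shadow}
\|y_0-\tau v\|_\infty\le1\quad\Longrightarrow\quad\|y_t-\tau\rho^tv\|_\infty\le C\rho^t\ \text{ for all }t .
\end{equation}

Take $\tau=8(C+1)h(j)$ and extend $v$ by zero to a vector of $F$. Let $V_0\in F$ satisfy $\|V_0-\tau v\|_\infty<1/2$. After subtracting a constant, we have $V_0(z)=0$ and $\|V_0-\tau v\|_\infty\le1$. Let $y_0$ be the main part of $V_0$. We claim that for all $t$,
\begin{equation}\label{eq:induction}
V_t=y_t\ \text{ on the main states},\qquad V_t(s,u)\le\tfrac14\tau\rho^t\theta_{|u|}\ \text{ on all other pairs }(s,u).
\end{equation}
This holds at $t=0$. Suppose that it holds at time $t$. By \eqref{eq:shadow}, every root $j'\ne j$ has $V_t(j')\le(\tau/8+C)\rho^t\le\tau\rho^t/4$. So the inequality in \eqref{eq:induction} also holds for the words $u\ne u^\circ$ of length $L$. On the other hand,
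\[
y_t^\ell(s)\ge\big(\tfrac12\tau\theta_\ell-C\big)\rho^t>\tfrac14\tau\rho^t\theta_\ell+1,\qquad 1\le\ell\le L .
\]
Rewards differ by at most $1$, so at each main state the next letter of $u^\circ$ attains the maximum in \eqref{eq:tree}. This gives the first half of \eqref{eq:induction} at time $t+1$. The second half follows because rewards are nonpositive and $(1-\alpha)\theta_\ell+\alpha\beta\theta_{\ell+1}=\rho\theta_\ell$. We conclude that
\[
\spn(V_t)\ge V_t(j)-V_t(z)\ge(\tau-C)\rho^t\ge(1-\alpha+\alpha\lambda)^t .
\]

\textbf{Property (b).} Let $K'=(\Pi_wg_j)(j)\ge19K/20$, so that $\beta^LK'\ge2$. Put $\kappa=-r_{u^\circ}\in[1,2]$ and $\sigma=\kappa/(\beta^LK'-1)\in(0,\kappa]$. Define $V|_X=\sigma\Pi_wg_j$ and $V(z)=0$. Define the remaining values from the deepest level upward, so that $V=TV$ off the roots. Then $(TV)|_X=\mathcal BV$.

We have $\beta^LV(j)=\kappa+\sigma$. Thus the word $u^\circ$ contributes $\sigma$ to $\mathcal BV$ where $g_j=1$, and $(\sigma-\kappa)/2\le0$ where $g_j=0$. Every other root has $|V(j')|\le V(j)/19$, so every other move contributes at most $-1+4/19<0$. The remaining words contribute at most $0$, with equality for the word $1\cdots1$. Hence $\mathcal BV=\sigma g_j$, and $V=\Pi_wTV$. At a root with $g_j=1$, the only greedy action is $u^\circ_1\ne1$.
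\end{proof}

A schedule can give weight to every state in turn, so for part (c) the peak has to move. We need features for which almost every position is available. Random unit vectors provide them. Their near-orthogonality is used in the lower bounds of \citet{du} and \citet{lattimore}, and we also use their robustness to erasures, in the spirit of \citet{fickus}.

\begin{lemma}\label{lem:sphere}
Let $k$ be a sufficiently large power of two, $X=\{1,2\}^k$, $N=2^k$ and $K=\sqrt N/(2k^3)$. There are a subspace $G\subseteq\R^X$ containing $\one$ and vectors $g_j\in[-1,1]^X$ with $g_j+K\delta_j\in G$, such that for every weighting $w$,
\begin{equation}\label{eq:free}
\|\Pi_wg_j-K\delta_j\|_\infty\le K/40
\end{equation}
holds for all but at most $N/(8k)$ indices $j\in X$.
\end{lemma}

\begin{proof}
Put $d=N/k^5$, $\epsilon=1/(8k)$ and $\omega=\epsilon/(4\sqrt d)$. Draw independent uniform unit vectors $\phi_s\in\R^d$, $s\in X$. With probability tending to one as $k\to\infty$, they have two properties.

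First, $|\langle\phi_s,\phi_j\rangle|\le1/K$ for all $s\ne j$. Indeed, the spherical cap bound gives $\Pr(|\langle\phi_s,\phi_j\rangle|\ge x)\le2e^{-dx^2/2}$ \citep[Lemma 2.2]{ball}. At $x=1/K$ this is $2e^{-2k}$, and there are fewer than $4^k$ pairs.

Second, every slab $\{\phi:|c+\langle\theta,\phi\rangle|\le\omega\}$ with $\|\theta\|_2=1$ and $c\in\R$ contains at most $\epsilon N/2$ of the vectors. Indeed, the density of $\langle\theta,\phi_s\rangle$ is at most $\sqrt d/2$, so each slab has probability at most $\epsilon/4$. A slab is an intersection of two half-spaces, so slabs cut out at most $(N+1)^{2(d+1)}$ subsets of any $N$ points. By the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{dgl}, the probability that the empirical frequency of some slab differs from its probability by more than $\epsilon/4$ is at most
\[
8(N+1)^{2(d+1)}e^{-N\epsilon^2/512}=\exp\big(O(N/k^4)-2^{-15}N/k^2\big)\to0 .
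\]

Fix vectors with both properties. Let $G$ consist of the functions $s\mapsto c+\langle\theta,\phi_s\rangle$. Put $g_j(s)=K\langle\phi_j,\phi_s\rangle$ for $s\ne j$, and $g_j(j)=0$.

Given $w$, let $H$ be a set of $\epsilon N$ heaviest indices and take $j\notin H$. Write $f=\Pi_w\delta_j$ as $f(s)=c+\langle\theta,\phi_s\rangle$. We have $\|f\|_w^2\le w(j)$, and $f=0$ if $w(j)=0$. Hence $\sum_{s\in H}f(s)^2\le1$. By the second property, at least $\epsilon N/2$ indices of $H$ have $|f(s)|\ge\omega\|\theta\|_2$. Therefore
\[
\|\theta\|_2^2\le\frac{2}{\epsilon N\omega^2}=\frac{32d}{\epsilon^3N}=\frac{2^{14}}{k^2}.
\]
Some $s\in H$ has $|f(s)|\le(\epsilon N)^{-1/2}$, so $\|f\|_\infty\le(\epsilon N)^{-1/2}+256/k$. Since $\Pi_wg_j-K\delta_j=g_j-Kf$, inequality \eqref{eq:free} follows for large $k$.
\end{proof}

For $j=(j[1],\dots,j[k])\in X$ and $b\in\{1,2\}$, write $j\cdot b=(j[2],\dots,j[k],b)$. The next lemma shows that one binary choice per round is enough to avoid the exceptional indices forever.

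\begin{lemma}\label{lem:path}
Let $D_1,D_2,\ldots\subseteq X$ each have at most $N/(4k)$ elements. There are $j_0,j_1,\ldots\in X$ and $b_0,b_1,\ldots\in\{1,2\}$ with $j_{i+1}=j_i\cdot b_i\notin D_{i+1}$ for all $i\ge0$.
\end{lemma}

\begin{proof}
Call a finite path admissible if it obeys these rules. Let $E_i$ be the set of endpoints of admissible paths of length $ik$, so $E_0=X$. Suppose that $|E_i|\ge N/2$. Every ordered pair of points of $X$ is joined by exactly one path of $k$ shifts. For a uniformly random pair, each vertex of this path is uniform on $X$. So for at most $N^2/4$ pairs does the path, started at time $ik$, meet a forbidden set after its start. All pairs in $E_i\times(X\setminus E_{i+1})$ are among them, which gives $|E_{i+1}|\ge N/2$. Thus admissible paths of every length exist, and K\H{o}nig's lemma gives an infinite one.
\end{proof}

It remains to store the infinite sequence $b_0,b_1,\dots$ in the initial vector. We store it in the ratio of two peaks, using the standard nested-interval argument for horseshoe maps \citep[see][]{kennedy}.

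\begin{lemma}\label{lem:schedule}
If $\beta\in(0,1)$ and $1<\lambda<\beta\sqrt m$, some tree MDP with $m$ actions and discount factor $\beta$ has property (c) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
\textbf{Construction.} Take $X$, $G$, $K$ and $g_j$ from Lemma~\ref{lem:sphere}. The roots are two copies of $X$, written $s^{(1)}$ and $s^{(2)}$, with subspace $G\oplus G$. For a value vector $V$, put $x_j=(V(j^{(1)}),V(j^{(2)}))\in\R^2$. For $x\in\R^2$ define
\[
\psi_1(x)=\tfrac18(3x[1]+x[2]),\qquad B_1x=(x[1]-2x[2],\ 3x[2]-x[1]),
\]
and define $\psi_2(x)$ and $B_2x$ by exchanging $x[1]$ and $x[2]$ on the right-hand sides. There is one move for each $(j,b)\in X\times\{1,2\}$, given by
\[
(P_{j,b}V)(s^{(\nu)})=\psi_b(x_j)+\tfrac1{72}\,g_{j\cdot b}(s)\,(B_bx_j)[\nu],\qquad \nu=1,2 .
\]
The two coefficients in each row are at least $\frac18-\frac3{72}>0$ and sum to at most $\frac12+\frac2{72}<1$, so the moves are substochastic.

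Put $\Gamma=\beta^LK/72$. Since $m^{L-1}<4N\le m^L$, we have $\Gamma^{1/L}\to\beta\sqrt m$ as $k\to\infty$. Fix $k$ so large that $\Gamma\ge5\lambda^L$ and $K\ge5760$.

For $x$ with $x[1]+x[2]>0$, let $\chi(x)=x[1]/(x[1]+x[2])$. Put $Y_1=[\frac23,\frac34]$ and $Y_2=[\frac14,\frac13]$. Say that $V$ has \emph{type} $(j,b)$ and \emph{height} $y$ if
\[
y=\min(x_j[1],x_j[2])>16\beta^{-L},\qquad \chi(x_j)\in Y_b,\qquad \|x_s\|_\infty\le y/2\quad(s\ne j).
\]

\textbf{One round.} Suppose that $V_t$ has type $(j,b)$ and height $y$, and that $V_t(z)=0$. Put $x=x_j$ and $j'=j\cdot b$. By symmetry it suffices to treat $b=1$, so that $x[2]=y$ and $2y\le x[1]\le3y$. The entries of $B_1x$ are then nonnegative and sum to $y$. Also
\[
\|B_2x\|_\infty\le8y,\qquad \psi_1(x)-\psi_2(x)\ge y/4,\qquad \tfrac78y\le\psi_1(x)\le\tfrac54y .
\]
At every root, $P_{j,1}V_t$ therefore exceeds $P_{j,2}V_t$ by at least $y/4-9y/72=y/8$. Every other word has $P_uV_t\le y/2$, and so trails by at least $y/8$ as well. Since $\beta^Ly/8>2$, the move $(j,b)$ attains the maximum in $\mathcal BV_t$ at every root:
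\[
(\mathcal BV_t)(s^{(\nu)})=c+\tfrac1{72}\beta^L(B_bx)[\nu]\,g_{j'}(s),\qquad\text{for a constant }|c|\le2\beta^Ly .
\]

Now suppose that $j'$ satisfies \eqref{eq:free} for the restriction of $w_{t+L-1}$ to each copy of $X$. By \eqref{eq:round},
\begin{equation}\label{eq:step}
\big|V_{t+L}(s^{(\nu)})-\Gamma\,(B_bx)[\nu]\,\delta_{j'}(s)\big|\le2\beta^Ly+\frac{\Gamma y}{40}\le\frac{\Gamma y}{20}.
\end{equation}
Let $x'$ be the pair of values of $V_{t+L}$ at $j'$. Its entries sum to at least $\frac9{10}\Gamma y$, and \eqref{eq:step} has two consequences.
\begin{itemize}
\item If $\chi(x')\in Y_{b'}$, the smaller entry of $x'$ is at least a quarter of their sum. So $V_{t+L}$ has type $(j',b')$ and height at least $\Gamma y/5\ge\lambda^Ly$.
\item At the two endpoints of $Y_b$, the vector $B_bx$ equals $(0,y)$ at one and $(y,0)$ at the other. Correspondingly, $\chi(x')\le\frac1{18}$ or $\chi(x')\ge\frac{17}{18}$.
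\end{itemize}

\textbf{Choice of $V_0$.} Given a schedule, let $D_i$ be the set of indices that violate \eqref{eq:free} for $w_{iL-1}$ on at least one copy of $X$. Then $|D_i|\le N/(4k)$, and Lemma~\ref{lem:path} provides a path $(j_i,b_i)$. Put $y_0=17(\lambda/\beta)^L$. For $\xi\in I_0=Y_{b_0}$, let $x$ be the pair with $\chi(x)=\xi$ and smaller entry $y_0$, and define
\[
V_0^\xi(s^{(\nu)})=x[\nu]\,\big(\delta_{j_0}(s)+g_{j_0}(s)/K\big),
\]
with $V_0^\xi=0$ off the roots. This vector lies in $F$ and has type $(j_0,b_0)$. Each iterate $V_t^\xi$ is continuous in $\xi$.

We construct closed intervals $I_0\supseteq I_1\supseteq\cdots$ with two properties. For $\xi\in I_i$, the vector $V_{iL}^\xi$ has type $(j_i,b_i)$ and height at least $\lambda^{iL}y_0$. At the endpoints of $I_i$, its ratio $\chi(x_{j_i})$ takes the two extreme values of $Y_{b_i}$. The interval $I_0$ has both properties. Given $I_i$, the next ratio $\chi(x')$ is continuous on $I_i$, and by the second consequence it crosses all of $Y_{b_{i+1}}$. Let $I_{i+1}$ be a closed subinterval on which it stays in $Y_{b_{i+1}}$ and passes from one end to the other. The first consequence completes the induction.

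Take $\xi\in\bigcap_iI_i$, and let $y\ge\lambda^{iL}y_0$ be the height at time $iL$. At that time some value is at least $y$. At time $iL+\ell$ with $0<\ell<L$, the states at depth $L-\ell$ along the word of $(j_i,b_i)$ have values at least $\beta^\ell y/2-1$, by \eqref{eq:tree}. Both bounds are at least $\beta^Ly/4\ge\lambda^{(i+1)L}$. Since $V_t(z)=0$, we obtain $\spn(V_t)\ge\lambda^t$ for every $t$.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\beta$ with $\lambda/\sqrt m<\beta<\gamma$. The prime in Lemma~\ref{lem:plane} exists by Bertrand's postulate. In Lemma~\ref{lem:fixed} we have $m^{L-1}<2q^2\le m^L$, so $K^{1/L}\to\sqrt m$ as $K\to\infty$. Hence $\beta^LK\ge3\lambda^L$ for large $K$.

Take the disjoint union of this MDP and that of Lemma~\ref{lem:schedule}, with the direct sum of their feature spaces. The update runs independently on the two parts, and $0$ is a fixed point on each. So the union has properties (a), (b) and (c) at discount factor $\beta$. Let $T$ be its Bellman operator.

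Now use the discount factor $\gamma$ and the strictly positive transition probabilities
\[
P'(s'|s,a)=\frac\beta\gamma P(s'|s,a)+\Big(1-\frac\beta\gamma\Big)\frac1n .
\]
We still have $V^*=0$, and action $1$ is still the only optimal action, so Assumption~\ref{as:main} holds. With $\overline V$ denoting the average entry of $V$, the new Bellman operator satisfies
\[
T'(V+c\one)=TV+\big(\gamma c+(\gamma-\beta)\overline V\big)\one ,
\]
and the greedy actions are the same. Since $\one\in F$, the new iterates differ from the old ones by multiples of $\one$. This preserves (a) and (c). For (b), add $(\gamma-\beta)\overline V/(1-\gamma)$ to every entry of the old solution $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The transition matrix $\bar P$ of the uniform policy satisfies $\bar P\ge P^*/m$. It is therefore irreducible, and $\bar w>0$. For $e=V-V^*$, Jensen's inequality gives
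\[
\big(TV(s)-V^*(s)\big)^2\le\gamma^2\max_a\sum_{s'}P(s'|s,a)e(s')^2\le\gamma^2m\sum_{s'}\bar P[s,s']e(s')^2 .
\]
Averaging over $\bar w$ yields $\|TV-V^*\|_{\bar w}\le\gamma\sqrt m\,\|e\|_{\bar w}$. The first claim follows, because $\Pi_{\bar w}$ is nonexpansive and fixes $V^*$.

Suppose that $\gamma\sqrt m\le1$, and let $\zeta_t=T_\alpha V_t-V_{t+1}$ be the residual of the fit. It is orthogonal to $F$, so
\[
\|e_{t+1}\|_{\bar w}^2+\|\zeta_t\|_{\bar w}^2=\|T_\alpha V_t-V^*\|_{\bar w}^2\le\|e_t\|_{\bar w}^2 .
\]
Summing over $t$ shows that $\zeta_t\to0$. Since $\|e_{t+1}\|_\infty\le\gamma_\alpha\|e_t\|_\infty+\|\zeta_t\|_\infty$ and $\gamma_\alpha<1$, we get $e_t\to0$.
\end{proof}

\section{Further characterization of the threshold} \label{sec:further}

We first return to exact Value Iteration. If the weights in \eqref{eq:aps} are to serve every run, the factor $\gamma_\alpha$ must be replaced in the worst case by $1-\alpha+\alpha\gamma\sqrt m$, whenever this number exceeds $1$.

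\begin{corollary}\label{cor:norms}
Consider the MDP of Theorem~\ref{thm:main}, and let $\alpha\in(0,1]$ and $0<\rho<1-\alpha+\alpha\lambda$. No sequence of probability vectors $\{p_t\}$ satisfies
\[
\|T_\alpha V-V^*\|_{p_{t+1}}\le\rho\,\|V-V^*\|_{p_t}\qquad\text{for all }t\ge0,\ V\in\R^n .
\]
\end{corollary}

\begin{proof}
Suppose that such a sequence exists. Square the inequalities, average over $t$, and pass to a limit point $p$ of the averages of $p_t$. As $V^*=0$, this gives $\|T_\alpha V\|_p\le\rho\|V\|_p$ for all $V$. The vector $T_\alpha\delta_s\ge\alpha\gamma P^*\delta_s$ is strictly positive, so $p(s)>0$ for every $s$. Every run of \eqref{eq:update} with $w_t\equiv p$ then has $\spn(e_t)=O(\rho^t)$, which contradicts Theorem~\ref{thm:main}(a).
\end{proof}

If the number of actions is unrestricted, the number of features takes its place, up to a constant factor.

\begin{corollary}\label{cor:dimension}
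If $V^*\in F$ and $\dim F<\gamma^{-2}$, some constant weighting makes \eqref{eq:update} converge to $V^*$ from every $V_0\in F$. Conversely, for every $\gamma\in(0,1)$ there is an instance with $O(\gamma^{-2})$ states, actions and features that satisfies Assumption~\ref{as:main} and has properties (a) and (b) of Theorem~\ref{thm:main} with $\lambda=2$.
\end{corollary}

\begin{proof}
The first statement is the optimal design argument of \citet{lattimore}. By the theorem of \citet{kw}, some probability vector $w$ has $\|f\|_\infty^2\le(\dim F)\|f\|_w^2$ for all $f\in F$. Then $\|\Pi_wTV-V^*\|_\infty\le\gamma\sqrt{\dim F}\,\|V-V^*\|_\infty$.

For the converse, apply Lemma~\ref{lem:fixed} with $\beta=\gamma/2$, $K=\lceil40/\gamma\rceil$ and $m=2q^2$. Then $L=1$, $\beta K\ge20$, and there are $q^2+1$ states. Modify the transitions as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\textbf{Schedules with a learning rate.} For any $\gamma$ and any $\alpha<1$, all schedules fail on an MDP with sufficiently many actions. In the proof of Lemma~\ref{lem:schedule}, take $\beta=\gamma/2$, $\lambda=2$ and $m=4N$, so that $L=1$, and put $\Gamma=\alpha\beta K/72$. The term $(1-\alpha)V_t$ adds at most $3y$ to the error in \eqref{eq:step}. The total is still at most $\Gamma y/20$ for large $k$, and the rest of the argument is unchanged. This does not locate the exact threshold for schedules when $\alpha<1$.

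\textbf{Fitted Q-iteration.} With full steps, the threshold for global convergence is the same when action values are fitted. The proof of Theorem~\ref{thm:upper} applies with the weights $\bar w(s)/m$ on state--action pairs. For the converse, modify the MDP of Lemma~\ref{lem:schedule} so that all actions at a root pay $0$ and lead to a new state, which takes over the former transitions and rewards of that root. Then \eqref{eq:round} holds with rounds of length $L+1$, discount $\beta^{L+1}$ and rewards $\beta r_u$, and the proof of the lemma goes through with these changes. Require $Q(s,a)=f(s)$ on the roots, with $f\in G\oplus G$, and leave $Q$ free elsewhere. This space contains $Q^*$, and $\max_aQ_t(\cdot,a)$ follows \eqref{eq:update} with the weights $\sum_aw_t(\cdot,a)$. In this variant the optimal action at a root is not unique.

\section{Conclusion}

We determined when the weights of an $L^2$ analysis of Value Iteration can be chosen before the run. For one policy the stationary distribution always works. For $m$ actions, a stabilizing fixed weighting is guaranteed to exist exactly when $\gamma\le1/\sqrt m$, and with full steps the freedom to follow a schedule does not move this threshold. Above it, the weights must in general respond to the run, as absolute probability sequences do.

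Two questions are left open. One is the exact threshold for schedules when $\alpha<1$. The other is whether a single initial vector can defeat all constant weightings at once, since our initial vectors depend on the weighting.

\end{document}
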